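# On the Tail Length and Sample Length Needed to Synthesize Finite-State Machines

Claude

*Autonomous unpublished manuscript*

*Abstract*—The k-tails method of Biermann and Feldman realizes any partial function with q states (counting a dead state) from all its input–output pairs of length at most 3q−3, using some k ≤ 2q−3. For q ≥ 7 we lower these bounds to ⌊(5q−9)/2⌋ and ⌊(3q−7)/2⌋. A two-letter machine shows that both new bounds are exact for samples consisting of all pairs up to a given length. If the sample may instead be selected with knowledge of the function, then k = q−1 always suffices and is sometimes necessary. Selected samples must still contain long strings. For q ≥ 11, some function with at most q states cannot be realized, for any k, without a sample string of length at least 9q/4−11.

*Index Terms*—Finite-state machines, grammatical inference, k-tails, lower bounds, positive samples.

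## I. Introduction

Biermann and Feldman [1] synthesize a nondeterministic machine from a finite sample by identifying input strings that have the same observed continuations of length at most $k$. For a total function with $q$ states, they show that $k=q-2$ and the pairs of length at most $2q-2$ give an exact realization. For a partial function, and in particular for a language presented by positive examples, their bounds rise to $2q-3$ and $3q-3$. In this note we determine how much of that increase is necessary. For $q\ge7$, and samples consisting of all pairs up to a given length, the exact worst-case values are

$$K(q)=\left\lfloor\frac{3q-7}{2}\right\rfloor\qquad\text{and}\qquad N(q)=\left\lfloor\frac{5q-9}{2}\right\rfloor .$$

The length needed by an unrestricted synthesis procedure is well known. Two different functions with at most $q$ states differ on a string of length at most $2q-2$ (Moore [8]), and Trakhtenbrot and Barzdin [9] treat synthesis from such complete data. Bordais and Neider [2] use the same bound for learning from positive examples and include a proof that it is tight. Our lower bounds exceed it by a constant factor for large $q$, even when the sample is chosen to help the method.

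Variants of the method are widely used to infer software models [5], and the effect of $k$ has been measured experimentally, for example by Clun *et al.* [4]. We know of no earlier improvement of the worst-case bounds in [1]. Our proofs borrow the forest count familiar from Hopcroft and Karp [6], splitting trees like those of Lee and Yannakakis [7], and the practice of appending distinguishing strings to tests, due to Vasilevskii [10] and Chow [3].

Section II recalls the construction and the constant $m_f$ that governs it. Section III obtains the exact bounds for complete samples, and Section IV treats arbitrary samples. Section V applies the results to sequential learning.

## II. The Machine $M_S^{(k)}$ and the Constant $m_f$

Let $X$ be a finite alphabet and $\Lambda$ the empty string. A partial function $G$ from $X^*$ to $Y$ is regarded as a set of pairs, whose first coordinates are the *strings of* $G$. When $Y=\{1\}$, we identify $G$ with its set of strings. Write

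$$G_x=\{(w,y)\mid(xw,y)\in G\},\qquad xG=\{(xw,y)\mid(w,y)\in G\}.$$

Let $G|_j$ be the set of pairs in $G$ whose strings have length at most $j$. It is empty if $j<0$.

The states of the minimal machine $M(f)$ are the distinct functions $f_x$, and the letter $a$ leads from $s$ to $s_a$. We assume that there are $q\ge2$ states. The empty function, if it occurs, is the *dead* state. The others are *live*, and their number is $L$. Let $n$ be the least integer for which the sets $s|_n$ are all different. Moore's bound [8] is $n\le q-2$.

Let $d(s)$ be the length of a shortest string of $s$, with $d(\emptyset)=\infty$. A transition lowers $d$ by at most one. The finite values of $d$ form an interval $0,1,\dots,D$ and divide the live states into $D+1$ *layers*.

A *sample* is a finite set $S\subseteq f$. It is *complete* if $S=f|_N$ for some $N$. The *tail* of a string $x$ is $T(x)=S_x|_k$. The machine $M_S^{(k)}$ of [1] has the tails as states, with initial state $T(\Lambda)$. It has a transition on $a$ from $T(x)$ to $T(xa)$ for every $x\in X^*$ and $a\in X$. A tail has output $y$ if it contains $(\Lambda,y)$.

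Let $H(T)$ be the set of pairs $(w,y)$ such that some path labeled $w$ leads from $T$ to a tail with output $y$. Such a path from $T(\Lambda)$ is *accepting*. The machine *realizes* $f$ if $H(T(\Lambda))=f$.

*Lemma 1:* Every transition on $a$ from $T$ to $T'$ satisfies $T_a=T'|_{k-1}$, and every tail satisfies $H(T)|_k=T$. If $M_S^{(k)}$ realizes $f$, then the following also hold.

1) $T(\Lambda)=f|_k$, and $T\subseteq H(T)\subseteq f_x$ whenever a path labeled $x$ leads from $T(\Lambda)$ to $T$.
2) Every suffix of length at most $k+1$ of a string of $f$ is a suffix of a string of $S$.
3) If $M(f)$ has a dead state, no accepting path meets the empty tail.

*Proof:* The first identity follows from the definitions, and the second follows from it by induction on the length of a string. Statement 1) is then immediate.

For 2), let $aw$ be the suffix, with $|w|\le k$. Suppose an accepting path reads this $a$ on the transition from $T(x)$ to $T(xa)$. Then $w$ is a string of $H(T(xa))|_k=T(xa)$, so $xaw$ is a string of $S$.

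For 3), choose $x$ with $f_x=\emptyset$. Then $T(x)=\emptyset$, and 1) gives $H(\emptyset)=\emptyset$. ∎

Near the end of a complete sample the tails are cut short, and a shortened tail of one state may equal the full tail of another. We call an ordered pair $(u,v)$ of states of $M(f)$ a *$k$-conflict* if

$$u\not\subseteq v\qquad\text{and}\qquad u|_k=v|_p\ \text{ for some integer }p\le k .$$

A $k$-conflict is also a $(k-1)$-conflict. Let $m_f$ be the least $k\ge0$ for which no $k$-conflict exists.

This is the constant $m_f$ of [1]. Indeed, conflicts always exist for $k<n$. For $k\ge n$, the definition says that neither state contains the other, that they agree up to some length $p<n$, and that $u$ has no string with length in $(p,k]$. These are Conditions 1–3 of [1].

The next lemma is essentially Theorems 4 and 5 of [1]. We prove the form that we need.

*Lemma 2:* If $S\supseteq f|_{k+L}$, then for every live state $s$ the set $s|_k$ is a tail and $s\subseteq H(s|_k)$. If moreover $S$ is complete and $k\ge m_f$, then $M_S^{(k)}$ realizes $f$.

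*Proof:* Each live $s$ equals $f_x$ for some $|x|<L$. For this $x$ we have $T(x)=s|_k$ and $T(xa)=s_a|_k$. Thus every path through live states of $M(f)$ is copied in $M_S^{(k)}$, which proves the first assertion.

Now let $S=f|_N$ and $k\ge m_f$. Every $T(x)$ has the form $f_x|_p$ with $p\le k$. It suffices to show, by induction on $|w|$, that if a tail $T$ equals $v|_p$ for a state $v$ and some $p\le k$, then every $(w,y)\in H(T)$ lies in $v$.

This is clear for $w=\Lambda$. Otherwise let the path begin with the transition from $T=T(x)$ to $T(xa)$. If $|x|+k\le N$, then $f_x|_k=v|_p$, so $f_x\subseteq v$ because there is no $k$-conflict. We then apply the induction hypothesis to $T(xa)$ and $f_{xa}$. If $|x|+k>N$, then $T=S_x$ and $T(xa)=T_a=v_a|_{p-1}$, and we apply it to $T(xa)$ and $v_a$. ∎

## III. Exact Realization from Complete Samples

Lemma 1 of [1] gives $m_f\le2n+1\le2q-3$. This allows two states to agree for about $q$ steps, after which one of them has no output for about $q$ more. We show that when $k\ge q-1$, each step of this gap costs two states.

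*Theorem 1:* If $M(f)$ has no dead state, then $m_f\le q-1$. In every case,

$$m_f\le\max\{\,q-1,\ n+\lfloor(q-3)/2\rfloor\,\}.$$

In particular, $m_f\le K(q)$ for $q\ge7$.

*Proof:* Let $(u,v)$ be a $k$-conflict with $k\ge q-1$. We must show that there is a dead state and that $k\le n-1+\lfloor(q-3)/2\rfloor$.

Let $p+1$ be the length of a shortest string on which $u$ and $v$ differ. Then $p\le n-1$, and the conflict gives

$$u|_k=u|_p=v|_p. \tag{1}$$

Put $g=k-p>0$. Call a string $w$ *inner* if $|w|+d(u_w)\le p$. Prefixes of inner strings are inner. By (1),

$$\begin{aligned}d(v_w)&=d(u_w)&&\text{if }w\text{ is inner},\\ |w|+d(u_w)&>k&&\text{otherwise}.\end{aligned}\tag{2}$$

Since $u\not\subseteq v$, the state $u$ is live. Hence $d(u)\le D\le q-1\le k$, and $\Lambda$ is inner.

Suppose first that there is no dead state. Take a string of length $p+1$ on which $u$ and $v$ differ. It is not inner, so (2) gives $k-D\le p$. Again by (2), its prefixes $w$ of lengths $0,\dots,k-D$ are inner. For each of them, join $u_w$ to $v_w$ by an edge. The edge lies within a layer, and the shortest string distinguishing its ends has length exactly $p+1-|w|$.

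These edges form a forest. For suppose they contained a cycle, and let $\rho$ be the least distinguishing length on it. Only one edge has this length, and the other edges would force its ends to agree through length $\rho$.

The forest has $k-D+1$ edges and at least $D+1$ components. Hence $q\ge k+2$, a contradiction. So there is a dead state, and $L=q-1$.

It remains to prove

$$L\ge2(g+1), \tag{3}$$

for then $k=p+g\le n-1+\lfloor(q-3)/2\rfloor$.

Choose $(z,y)\in u\setminus v$, and write $z=a_1a_2\cdots$. By (1), $|z|>k$. Let $u_j$ and $v_j$ be the states reached from $u$ and $v$ by $a_1\cdots a_j$. For all $j\le|z|$, the state $u_j$ is live and differs from $v_j$. Let $i$ be the length of the longest inner prefix of $z$. Then $i\le p$, and (2) applied to the next prefix gives

$$k\le i+D,\qquad\text{and hence}\qquad g\le D. \tag{4}$$

*Case 1:* $u_j=u_{j'}$ for some $j<j'\le i$.

Follow $a_1\cdots a_j$ by repetitions of the loop $a_{j+1}\cdots a_{j'}$. At some letter the string ceases to be inner. By (2), that transition of the loop raises $d$ by at least $g$. Since $d$ falls by at most one per step, the loop meets at least $g+1$ layers. Each of these layers contains two different states $u_t,v_t$ with $j\le t<j'$. This proves (3).

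*Case 2:* $u_0,\dots,u_i$ are all different.

On the live states, draw the arcs $u_j\to v_j$ for $0\le j\le i$. Each arc lies within a layer, and at most one arc leaves each state. Each connected component therefore contains either exactly one state with no outgoing arc or exactly one directed cycle. If there are $c$ cycles, counting components gives

$$L-(i+1)+c\ge D+1. \tag{5}$$

By (4) and (5), $c\ge k+2-L>0$.

On a cycle, take the state $u_j$ of least index. Then $v_j=u_{j'}$ for some $j<j'\le i$. We claim that $j'-j>g$. Otherwise $p-j'<p-j\le k-j'$, and (1) yields

$$u_j|_{p-j}=v_j|_{p-j}=u_{j'}|_{p-j}=u_{j'}|_{p-j'}.$$

Call this set $G$. It is finite, and it is nonempty because $a_1\cdots a_{j'}$ is inner. Its first and last descriptions show that $a_{j+1}\cdots a_{j'}G\subseteq G$, which is impossible.

Thus the least index on each cycle lies between $0$ and $i-g-1$. The cycles are disjoint, so $c\le i-g$. Now (5) and (4) give $L\ge D+g+2\ge2g+2$. This proves (3) and the theorem. ∎

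The bound is attained by a cycle with two opposite accepting states, in which one half is marked by a second letter.

*Theorem 2:* For every $q\ge7$ there is a $q$-state function $f$, with $X=\{a,b\}$ and $Y=\{1\}$, that has the following property. For $S=f|_N$, the machine $M_S^{(k)}$ realizes $f$ if and only if

$$k\ge K(q)\qquad\text{and}\qquad N\ge k+q-1 .$$

For this function $m_f=K(q)$.

*Proof:* Put $h=\lfloor(q-1)/2\rfloor$, $t=q-2$, and $r=t-h$, so that $K(q)=t+h-1$. The live states are $0,\dots,t$. The initial state is $0$, and the accepting states are $r$ and $t$. The letter $a$ leads from $j$ to $j+1$ for $j<t$, and $b$ leads from $0$ to $0$. The transitions from $t$ depend on the parity of $q$.

- If $q$ is odd, then $t=2h-1$ and $r=h-1$. The letter $a$ leads from $t$ to $0$.
- If $q$ is even, then $t=2h$ and $r=h$. The letter $a$ leads from $t$ to $1$, and $b$ leads from $t$ to $0$.

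All other transitions enter the dead state. The machine is minimal, since the live states differ in the least number of $a$'s after which $b$ leads to a live state.

Let $u$ and $v$ be the states $1$ and $h+1$. The three shortest powers of $a$ in each are $a^{r-1}$, $a^{t-1}$, and $a^{t+h-1}$. The shortest string of $v$ containing $b$ is $a^{h-1}ba^r$, of length $t$. The shortest such string of $u$ is $z=a^{2h-1}ba^r$, of length $t+h$, and $z\notin v$. Therefore

$$u|_{K(q)-1}=\{a^{r-1},a^{t-1}\}=v|_{t-1},\qquad u\not\subseteq v. \tag{6}$$

With Theorem 1 this gives $m_f=K(q)$, and Lemma 2 shows that the stated conditions are sufficient.

Conversely, suppose that $M_S^{(k)}$ realizes $f$.

*Step 1: $k\ge h$.* By Lemma 1 the initial tail $f|_k$ is nonempty, so $k\ge r$. It remains to exclude $k=r$ when $q$ is odd. In that case $a^r$ is the only string of length at most $k$ in either state $0$ or state $h$. On an accepting path for $a^t$, the tail after $h$ letters is nonempty, so it equals the initial tail. The machine then accepts $a^hba^r$, which is not in $f$.

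*Step 2: $N\ge k+q-1$.* Let $w=b^{k-r}a^r$, which has length $k$.

If $q$ is odd, then $w$ begins with $b$ and $a^{2h}w\in f$. By Lemma 1, some sample string ends in $aw$. In a string of $f$, any $b$ that follows an $a$ has at least $2h$ letters before it. Hence $N\ge2h+k=k+q-1$.

If $q$ is even, consider an accepting path for $a^tbw$, and let its transition on the displayed $b$ go from $T(x)$ to $T(xb)$. Then $w\in T(xb)$, so $|x|+1+k\le N$ and $x$ leads to state $0$ or state $t$.

Suppose that $x$ leads to $0$. Then the shortest string of $T(x)$ has length $h$. The preceding transition shows that $T(x)=T(x'a)$ for some $x'$, and since $S$ is complete, $d(f_{x'a})=h$. But only state $0$ has $d=h$, and no $a$-transition enters it. Hence $x$ leads to $t$, and $N\ge t+1+k=k+q-1$.

*Step 3: $k\ge K(q)$.* Otherwise (6) gives $u|_k=v|_p$ with $p=\min\{k,t-1\}$. By Step 2, $N-p\ge h+1$, so there is a string $x=b^ja^{h+1}$ of length $N-p$. For this string $f_x=v$ and $T(x)=v|_p=u|_k$. Lemmas 2 and 1 now give $u\subseteq H(T(x))\subseteq v$, contrary to (6). ∎

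For example, when $q=7$ the live states form a hexagon with one $b$-loop. Here $u|_6=v|_4=\{a,a^4\}$, while $a^5ba^2$ belongs to $u$ and not to $v$.

*Corollary 1:* Let $q\ge7$ and $S=f|_N$. If $N\ge N(q)$, then $M_S^{(m_f)}$ realizes $f$ for every $q$-state function $f$. If $N<N(q)$, then no value of $k$ realizes the function of Theorem 2.

*Proof:* Note that $N(q)=K(q)+q-1\ge2q-1$. By Theorem 1, $m_f+L\le N(q)$ whether or not there is a dead state. Apply Lemma 2 and Theorem 2. ∎

## IV. Exact Realization from Selected Samples

A conflict does harm because the sample is cut off by length. We now cut it off in a different way, by means of a tree whose nodes are sets of states of $M(f)$. Each node $C$ carries a finite set of pairs $F(C)$, called its *label*.

The root contains all states and has the empty label. Split it according to the value of $s|_0$, and give each child that value as its label. There are at least two children, since $q\ge2$.

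Thereafter, choose any current leaf $C$ and letter $a$ such that the states $s_a$, for $s\in C$, do not all lie in one leaf. For each current leaf $B$ containing one of them, give $C$ the child

$$\{s\in C\mid s_a\in B\}\qquad\text{with label}\qquad F(C)\cup aF(B).$$

Because $M(f)$ is minimal, the process stops only when all leaves are singletons. The final tree has at most $q-1$ internal nodes. We write $F(s)$ for $F(\{s\})$.

*Lemma 3:* The tree has the following properties.

*Property 1:* $F(C)\subseteq s$ for every $s\in C$. The label of a child contains that of its parent, and all strings of labels have length at most $q-2$.

*Property 2:* Of any two disjoint nodes, one has a pair in its label that lies in no state of the other.

*Property 3:* For each node $C$ and letter $a$, the set $F(C)_a$ is the label of a node containing $s_a$ for all $s\in C$.

*Property 4:* At least $D$ internal nodes have the empty label.

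*Proof:* The first three properties follow by induction on the splits. The inclusions in Property 1 are immediate, and the $j$th split creates strings of length at most $j-1$.

Property 2 need only be checked for siblings. It is clear for children of the root. For children obtained from leaves $B$ and $B'$, prefix $a$ to the pair that serves for $B$ and $B'$.

In Property 3, the root serves for itself and for its children. Consider a later child with label $F(C)\cup aF(B)$. For letters other than $a$, use the node that serves for $C$. For the letter $a$, the node that serves for $C$ meets the current leaf $B$ and therefore contains it. Thus $F(C)_a\subseteq F(B)$, and $B$ serves for the child.

For Property 4, let $E$ be the number of internal nodes with the empty label. Consider the maximum, over nonempty labels, of the length of the shortest string in the label. It is $0$ after the first split. A later split raises it by at most one, and can do so only if the node being split has the empty label. So every nonempty label has a string of length at most $E-1$.

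If $D\ge1$, choose one state from layer $D$ and one from layer $D-1$. By Property 2, one of them has a nonempty label. All strings of that label have length at least $D-1$, so $E\ge D$. ∎

*Lemma 4:* Let $C$ be a node, and let $u,v$ be states.

1) If $F(v)\subseteq F(C)\subseteq v$, then $v\in C$ and $F(v)=F(C)$.
2) If $u,v\in C$ and $F(C)=u|_{q-1}$, then $u\subseteq v$.

*Proof:* In 1), if $v\notin C$, then Property 2 fails for $\{v\}$ and $C$. So $v\in C$, and Property 1 gives the equality.

In 2), suppose that $(z,y)\in u\setminus v$. Since $F(C)\subseteq v$, we have $|z|\ge q$. Let $u_j\ne v_j$ be the states reached from $u,v$ by the first $j$ letters of $z$. By Property 3 there are nodes $C_j$ containing $u_j$ and $v_j$ such that $F(C_j)=u_j|_{q-1-j}$.

Let $i$ be the least index with $F(C_i)=\emptyset$. The nodes $C_0,\dots,C_{i-1}$ are internal, since each contains two states. They are all different, since the longest strings of their nonempty labels have strictly decreasing lengths.

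The state $u_i$ is live and $d(u_i)\ge q-i$. Property 4 therefore supplies at least $q-i$ further internal nodes. This makes $q$ in all, a contradiction. ∎

*Theorem 3:* Every function $f$ with $q\ge2$ states has a sample $S\subseteq f|_{3q-3}$ such that $M_S^{(q-1)}$ realizes $f$. For every $q\ge2$ there is a $q$-state function that is not realized from any sample when $k<q-1$.

*Proof:* Put $k=q-1$ and $N=2q-1$, and define

$$R=\{x\ \mid\ |x|\le q\ \text{ or }\ f_x|_{N-|x|}\not\subseteq F(f_x)\},$$

$$S=f|_N\ \cup\bigcup_{x\in R\,\cup\,RX}xF(f_x).$$

Properties 1 and 3 give $F(s)_a\subseteq F(s_a)$, so $R$ is closed under prefixes. Since $s|_0\subseteq F(s)$, all strings in $R$ are shorter than $N$. Hence $S\subseteq f|_{3q-3}$. The tails are of two kinds.

(a) If $x\in R$, then $F(f_x)\subseteq T(x)\subseteq f_x$. By the definition of $R$, either $T(x)=f_x|_k$ or $T(x)\ne F(f_x)$.

(b) If $x\notin R$, then $T(x)=S_x$, and this set is the label of a node containing $f_x$.

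To verify (b), let $x'$ be the shortest prefix of $x$ outside $R$. Then $x'\in RX$, and no proper extension of $x'$ lies in $R\cup RX$. The contributions to $S_{x'}$ from $f|_N$ and from the prefixes of $x'$ all lie in $F(f_{x'})$. Thus $S_{x'}=F(f_{x'})$, and (b) follows from Properties 3 and 1.

Say that a state $v$ *fits* a tail $T$ if either $F(v)\subseteq T\subseteq v$ or $T$ is the label of a node containing $v$. By (a) and (b), $f_x$ always fits $T(x)$. We show by induction on $|w|$ that if $v$ fits $T$, then every $(w,y)\in H(T)$ lies in $v$.

For $w=\Lambda$ this follows from $T\subseteq v$. Otherwise let the path begin with the transition from $T=T(x)$ to $T(xa)$, and put $u=f_x$.

*Case 1:* $x\in R$. Since $u_a$ fits $T(xa)$, the induction hypothesis gives $(w,y)\in u$. It suffices to prove $u\subseteq v$.

If $F(v)\subseteq T\subseteq v$, then (a) and Property 2 give $u=v$. Otherwise $T=F(C)$ for a node $C$ containing $v$. By (a) and the first part of Lemma 4, $u\in C$ and $T=F(u)$. Then (a) forces $T=u|_k$, and the second part of Lemma 4 gives $u\subseteq v$.

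*Case 2:* $x\notin R$. By (b), $T$ is a label and $T(xa)=T_a$. Whichever way $v$ fits $T$, the first part of Lemma 4 shows that $T$ is the label of a node containing $v$. By Property 3, $v_a$ fits $T_a$, and the induction hypothesis applies.

Thus $H(T(\Lambda))\subseteq f$. Lemma 2 gives the reverse inclusion, since $N\ge k+L$.

For the lower bound, let $f$ be the set of strings whose length is divisible by $q$, and suppose that $M_S^{(k)}$ realizes $f$. All sufficiently long strings have the empty tail. By Lemma 1, $H(\emptyset)$ is contained in every state of $M(f)$, and so is empty. On an accepting path of length $q$, the tail after the first letter is therefore nonempty. Its strings have length at least $q-1$, so $k\ge q-1$. ∎

Selection thus reduces the worst-case tail length to within one of the bound $q-2$ for total functions. It cannot do the same for the sample length.

*Theorem 4:* For every $q\ge11$ there is a function $f$ with at most $q$ states, with $X=\{a,b\}$ and $Y=\{1\}$, that has the following property. For every sample $S$ and every $k$, if $M_S^{(k)}$ realizes $f$, then $S$ contains a string of length at least $9q/4-11$.

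*Proof:* Put $h=\lfloor(q-3)/2\rfloor$ and $r=\lfloor h/2\rfloor-1$, so that $1\le r\le h-3$. The letter $a$ permutes the states $0,\dots,2h-1$ cyclically in this order. The initial state is $0$, and the accepting states are $r$ and $r+h$. There are two more live states $e,e'$, with transitions

$$2h-1\xrightarrow{\,b\,}e\xrightarrow{\,b\,}e'\xrightarrow{\,b\,}e',\qquad e\xrightarrow{\,a\,}r+2,\qquad e'\xrightarrow{\,a\,}r+1 .$$

All other transitions enter the dead state, for a total of $2h+3\le q$ states.

Let $v$ and $s$ be the states $h$ and $r+1$. At least $h-1$ letters must follow any $b$ before acceptance. It follows that

$$f|_{2h+r-1}=v|_{2h-2}=\{a^r,a^{r+h}\},\qquad s|_{2h-2}=\{a^{h-1}\}. \tag{7}$$

Suppose that $M_S^{(k)}$ realizes $f$. The string $a^{2h-1}ba^{h-1}$ is in $f$ and not in $v$. Lemma 1 therefore gives

$$f_x=v\ \Longrightarrow\ \text{no path labeled }x\text{ leads from }T(\Lambda)\text{ to }T(\Lambda). \tag{8}$$

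*Case 1:* $k\le2h-2$. Take an accepting path for $a^{2h+r}$. By Lemma 1 and (7), its tail after $r+1$ letters is $\{a^{h-1}\}$. Its tail $T$ after $h$ letters therefore contains $a^r$. The rest of the path shows that $a^{r+h}\in H(T)$, so $T$ also contains $a^{r+h}$ if $r+h\le k$. Hence $T=v|_k=f|_k$, contrary to (8). This case cannot occur.

*Case 2:* $2h-1\le k<2h+r$. By Lemma 1, the sample contains strings $x_1ba^{h-1}$ and $x_2ba^{2h-1}$. A power of $a$ accepted from $e'$ has length divisible by $h$. So in both strings the displayed $b$ enters $e$, and $x_1,x_2$ lead to state $2h-1$.

The shortest return to that state has length $2h-1-r$. Consequently, if either $x_i$ differs from $a^{2h-1}$, the corresponding sample string has length at least

$$(2h-1)+(2h-1-r)+h=5h-r-2 .$$

Otherwise put $x=a^{2h-1}ba^{h-r-1}$. Then $f_x=v$, and $T(x)$ contains both $a^r$ and $a^{r+h}$. By (8), $T(x)\ne f|_k$. By (7), it must contain a further string, of length at least $2h-1$. This gives a sample string of length at least $|x|+2h-1=5h-r-2$.

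*Case 3:* $k\ge2h+r$. The string $a^{2h-1}b^{k+1-h}a^h$ is in $f$. By Lemma 1, some sample string ends in $b^{k+1-h}a^h$. At least $2h-1$ letters precede its first $b$, so its length is at least $2h+k\ge4h+r$.

In every possible case, $S$ contains a string of length at least

$$\min\{5h-r-2,\ 4h+r\}=\lfloor9h/2\rfloor-1\ge 9q/4-11. \qquad ∎$$

## V. Applications

In the sequential learning problem, pairs of $f$ arrive one at a time and a bound $q$ on the number of states is known. Algorithm 1 of [1] builds its candidate with $k=2q-3$ from the observed pairs of length at most $3q-3$.

For $q\ge7$, these parameters may be replaced by $k=K(q)$ and the cutoff $K(q)+q=N(q)+1$. By Theorem 1 and Lemma 2, the candidate realizes $f$ once all pairs up to the cutoff have arrived. It then passes every later consistency test and is retained. By Theorem 2, no smaller $k$ guarantees that this limiting candidate is correct, whatever the cutoff, and the cutoff cannot be lowered by more than one.

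The results also show that deleting correct examples can lower the required tail length by a third, asymptotically. The function of Theorem 2 needs $k\ge K(q)$ on every complete sample, however long. By Theorem 3, a suitable subset of $f|_{3q-3}$ realizes it with $k=q-1$.

## VI. Discussion and Summary

The worst-case requirements for partial functions with at most $q$ states are collected below, for $q\ge11$.

| | Tail length $k$ | Length of the longest sample string |
|---|---|---|
| Bounds of [1] | at most $2q-3$ | at most $3q-3$ |
| Complete samples | exactly $\lfloor(3q-7)/2\rfloor$ | exactly $\lfloor(5q-9)/2\rfloor$ |
| Selected samples | exactly $q-1$ | between $9q/4-11$ and $\lfloor(5q-9)/2\rfloor$ |

In the last row the two quantities are minimized separately. We have not closed the gap between $9q/4$ and $5q/2$ in the final entry.

The lower bounds concern the machine $M_S^{(k)}$ as defined in [1], built from observed pairs alone. They do not cover variants that merge states repeatedly. Nor do they apply to a procedure that knows its sample is complete and treats missing strings as negative examples, for which length $2q-2$ is enough. Theorem 4 shows that for large $q$, no choice of positive sample and tail length lets the original method match that length.
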